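# Markovian poisoning of a dependent mixing gold standard: limits of identifiability and estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Lacour and Vandekerkhove, a hidden two-state Markov chain replaces some values of a stationary process (the gold standard) by i.i.d. draws from an unknown distribution $F^1$. We determine what can be achieved without their linear independence condition, when the gold standard has a fully known law, is $\alpha$-mixing and is not i.i.d. Dependence does not suffice for identifiability: we construct a gold standard for which poisoning 1% of the data and poisoning 99% of them give the same law. This is the worst that can happen, since at most one pair of parameter values is ever confounded. If the mixing coefficients are $O(k^{-a})$ with $a>3$, then $F^1$ can be estimated uniformly at rate $n^{-1/2}$ away from at most two exceptional distributions, and there is none for Markov or Gaussian gold standards. Under the same mixing condition, identifiability alone implies the uniform rate $n^{-1/6}$, and an example shows that this exponent is optimal. The transition matrix has no such universal rate: for every odd $m\ge3$, its minimax rate is $n^{-1/(2m)}$ in some identifiable model.

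## 1 Introduction

In the contamination model $F=pF^0+(1-p)F^1$, with $F^0$ known and independent observations, the pair $(p,F^1)$ is not identifiable. One has to constrain $F^1$, for instance by symmetry as in Bordes et al. (2006), or to redefine the weight as in Patra and Sen (2016). Lopez et al. (2026) treat a bivariate version in which $F^1$ is a product distribution. They note that their contrast can degenerate when the dependence function of the known component is a negative multiple of the product of the marginal gaps.

Dependence in time can take the place of such constraints. Gassiat and Rousseau (2016) and Alexandrovich et al. (2016) prove this for nonparametric hidden Markov models. Abraham et al. (2021, 2023) quantify, for two hidden states, how the minimax rates deteriorate as the observations approach independence.

Lacour and Vandekerkhove (2026) put the dependence in the known component as well. A hidden Markov chain with transition parameter $\theta$ chooses between a known stationary process $Y^0$ and an i.i.d. sequence with unknown cumulative distribution function (cdf) $F^1$. Let $F^0$ and $G^0$ be the cdfs of $Y^0_1$ and $(Y^0_1,Y^0_2)$. Their condition **LinInd** asks that
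$$G^0-F^0\otimes F^0\quad\text{and}\quad (F^1-F^0)\otimes(F^1-F^0)$$
be linearly independent. It gives identifiability and, with mixing and regularity assumptions, risks of order $n^{-1/2}$ whose constants depend on $(\theta,F^1)$. The condition always fails when $F^1=F^0$. It fails for every $F^1$ when two consecutive values of $Y^0$ are independent.

In this paper we ask how far **LinInd** can be relaxed. A natural guess is that any dependence in $Y^0$ is enough. We show that this is false, but that for a given mixing gold standard it fails at no more than two parameter values. Under a polynomial mixing condition, we then show that the worst minimax rate for $F^1$ among identifiable models is exactly $n^{-1/6}$. The polynomial rate for $\theta$ can be arbitrarily slow. Our positive results use the whole law of $Y^0$, whereas the estimators of Lacour and Vandekerkhove only need $G^0$.

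Several tools come from earlier work. Heinrich and Kahn (2015) find the rates $n^{-1/6},n^{-1/10},\dots$ in finite mixtures with merging components, and we follow their scheme of a minimum distance estimator combined with an inverse inequality proved along sequences. Matrix product representations go back to Blackwell and Koopmans (1957) and Gilbert (1959). Extending a filter to complex parameters is an idea used by Han and Marcus (2006). Our counterexample multiplies renewal sequences, an operation studied by Kingman (1972).

Section 2 presents the model and Section 3 deals with identifiability. The estimation of $F^1$ and of $\theta$ is treated in Sections 4 and 5. Section 6 contains concluding remarks, and all proofs are in Section 7.

## 2 The poisoning model and its moments

### 2.1 Model and assumptions

Let $X$, $Y^0$ and $Y^1$ be independent stationary processes indexed by $\mathbb Z$. The process $X$ is a Markov chain on $\{0,1\}$ which jumps from 0 to 1 with probability $\alpha$ and from 1 to 0 with probability $\beta$. The real process $Y^0$ has a known law with marginal $F^0$. The sequence $Y^1$ is i.i.d. with cdf $F^1$. We observe $Z_1,\dots,Z_n$, where
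$$Z_i=U_iY^0_i+(1-U_i)Y^1_i,\qquad U_i=1-X_i .$$
The parameter is $\vartheta=(\theta,F^1)$, with $\theta=(\alpha,\beta)\in(0,1)^2$ and $F^1$ arbitrary.

We identify a cdf with its measure and write $F^0f=\int f\,dF^0$. With $F$ the cdf of $Z_1$, we set
$$p=\frac{\beta}{\alpha+\beta},\quad r=1-p,\quad \lambda=1-\alpha-\beta,\quad \Delta=F-F^0=r(F^1-F^0).$$
We use $(p,\lambda)$ as coordinates for $\theta$. Quantities attached to a second parameter $\vartheta'$ carry a prime.

**Assumption Dep.** The process $Y^0$ is $\alpha$-mixing and is not i.i.d.

**Assumption Mix.** Its mixing coefficients are $O(k^{-a})$ for some $a>3$.

An i.i.d. gold standard must be excluded, because the line $\lambda=0$ is then the classical contamination model.

### 2.2 Distributions of all orders

Let $S\subset\mathbb Z$ be finite and nonempty. Its *gaps* are the differences between successive elements, and $\nu(S)$ is the number of gaps equal to 1. The Markov property gives
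$$u_S:=\mathbb P(U_i=1\text{ for all }i\in S)=p\prod_{\text{gaps }g}(p+r\lambda^g).\tag{1}$$
For bounded functions $f=(f_i)_{i\in S}$, put $\eta_i=f_i(Y_i^0)-F^0f_i$ and
$$M_S(f)=\mathbb E\prod_{i\in S}\eta_i,\qquad C_k=M_{\{0,k\}} .$$
Empty products equal 1. Under **Dep**, $M_S\neq0$ for some nonempty $S$.

Conditioning on $(X,Y^0)$ shows that $\mathbb E\prod_{i\in S}(f_i(Z_i)-Ff_i)$ equals
$$N_S(\theta,\Delta)(f):=\mathbb E\prod_{i\in S}\Big(U_i\eta_i+\frac{p-U_i}{r}\,\Delta f_i\Big).\tag{2}$$
Formula (2) makes sense for any $\Delta$. Together with $\Delta$, these moments determine the law of $Z$. In particular
$$N_{\{0,k\}}=u_kC_k+v_k\,\Delta\otimes\Delta,\qquad u_k=p^2+pr\lambda^k,\quad v_k=\frac pr\lambda^k .\tag{3}$$

## 3 Identifiability

Two distinct parameters form a *confounded pair* if they give the same law to the whole process $Z$.

To construct one, take any non-degenerate cdf $F^0$ and any $\lambda$ with $0<|\lambda|<1$. Let $h$ satisfy $F^0h=0$, $F^0(h^2)>0$ and $\sup|h|\le(1-|\lambda|)/12$. Denote by $e$ the first basis vector, and set
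$$\Lambda=\begin{pmatrix}1&0\\0&\lambda\end{pmatrix},\qquad W_\sigma=\begin{pmatrix}0&1\\-\sigma&1\end{pmatrix},\qquad 0<\sigma\le\tfrac14 .$$

**Theorem 1.** *The functions*
$$e^T\prod_{i=1}^n\big[(I+h(y_i)W_\sigma)\Lambda\big]\,e\tag{4}$$
*are the densities, with respect to $(F^0)^{\otimes n}$, of a stationary process $Y^0$ with marginal $F^0$. This process is geometrically $\psi$-mixing and satisfies **Dep** and **Mix**. If $\sigma=pr$ and $(\alpha,\beta)=(1-\lambda)(r,p)\in(0,1)^2$, then the parameters*
$$\big((\alpha,\beta),\,(1+ph)\,dF^0\big)\qquad\text{and}\qquad\big((\beta,\alpha),\,(1+rh)\,dF^0\big)$$
*give the same law to $Z$.*

For $\lambda=1/2$ and $r=0.01$, the first parameter poisons 1% of the observations and the second poisons 99%.

Rates of estimation also depend on an infinitesimal version of confounding. A parameter with $F^1\ne F^0$ is a *fold* if there is $\ell\in\mathbb R$ such that, with $\Delta$ held fixed,
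$$(\partial_p+\ell\,\partial_\lambda)N_S(\theta,\Delta)=0\quad\text{for all }S .$$
The *exceptional set* $\mathcal X$ consists of the cdfs $F^1$ that occur in a confounded pair or in a fold. It depends only on the gold standard.

**Theorem 2.** *Under **Dep**, there is at most one confounded pair, and $\mathcal X$ has at most two elements. If moreover $Y^0$ is a first order Markov chain or a Gaussian process, then $\mathcal X$ is empty.*

Theorem 1 shows that both bounds are attained.

## 4 Nonparametric estimation

For estimation we suppose that $\theta\in\Theta=[\delta,1-\delta]^2$, where $0<\delta<1/2$.

Let $\mathcal H$ consist of the constant 1 and the indicators of $(-\infty,t]$ and $(-\infty,t)$, where $t$ is rational or an atom of $F^0$. Enumerate all finite words $(f_1,\dots,f_{k_j})$ over $\mathcal H$ by $j\ge0$, in such a way that $k_j\le j$. Define
$$G_j^\vartheta(x)=\mathbb E\big[f_1(Z_1)\cdots f_{k_j}(Z_{k_j})\,\mathbf 1\{Z_{k_j+1}\le x\}\big],\qquad \mathbf d(\vartheta,\vartheta')=\sum_{j\ge0}2^{-j}\|G^\vartheta_j-G_j^{\vartheta'}\|_\infty .$$
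Thus $G_0^\vartheta=F$. Let $\hat G_{n,j}$ be the empirical mean over the $n-k_j$ available windows if $k_j<n/2$, and 0 otherwise. Write $\hat F_n=\hat G_{n,0}$.

We use a monotone version of the inversion formula of Lacour and Vandekerkhove:
$$\hat F^1_{n,\theta}(x)=\min\Big\{1,\ \sup_{y\le x}\frac{\hat F_n(y)-pF^0(y)}r\Big\}.$$
This function is a cdf. Let $\hat\theta_n$ be a measurable minimizer over $\Theta$ of the continuous contrast
$$\mathbf s_n(\theta)=\sum_{j\ge0}2^{-j}\big\|\hat G_{n,j}-G_j^{(\theta,\hat F^1_{n,\theta})}\big\|_\infty ,$$
and put $\hat F^1_n=\hat F^1_{n,\hat\theta_n}$.

For $\varepsilon>0$, let $\mathcal F_\varepsilon$ be the set of cdfs at uniform distance at least $\varepsilon$ from each element of $\mathcal X$. It contains all cdfs when $\mathcal X$ is empty. The constants $C$ in the theorems depend only on the law of $Y^0$, on $\delta$ and $\varepsilon$, and on the chosen enumeration.

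**Theorem 3.** *Assume **Dep** and **Mix**.*

*i) For every $\varepsilon>0$,*
$$\sup_{\theta\in\Theta,\ F^1\in\mathcal F_\varepsilon}\mathbb E\|\hat F^1_n-F^1\|_\infty\le Cn^{-1/2}.$$

*ii) If there is no confounded pair, then*
$$\sup_{\theta\in\Theta,\ F^1}\mathbb E\|\hat F^1_n-F^1\|_\infty\le Cn^{-1/6}.$$

The rate in i) is the one obtained when $Y^1$ is observed directly. The rate in ii) cannot be improved either.

**Theorem 4.** *Let $Y^0$ be given by (4) with $\sigma=1/4$ and $0<|\lambda|<1-2\delta$. Then there is no confounded pair, and*
$$\inf_{\tilde F_n}\ \sup_{\theta\in\Theta,\ F^1}\mathbb E\|\tilde F_n-F^1\|_\infty\asymp n^{-1/6},$$
*where the infimum is over all estimators.*

## 5 Parametric estimation

The transition matrix meets a further obstacle on the line $\lambda=0$, where the selection process is i.i.d.

**Theorem 5.** *i) Under **Dep** and **Mix**, $\mathbb E\|\hat\theta_n-\theta\|\le Cn^{-1/2}$ uniformly over $F^1\in\mathcal F_\varepsilon$ and over $\theta\in\Theta$ with $|\lambda|\ge\varepsilon$. If in addition $Y^0$ is Gaussian with nonzero correlations at lags 1 and 2, the bound is uniform over all $F^1$ and all $\theta\in\Theta$.*

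*ii) For every odd $m\ge3$, there is a finitely dependent gold standard satisfying **Dep**, with continuous $F^0$ and empty $\mathcal X$, such that*
$$\inf_{\tilde\theta_n}\ \sup_{\theta\in\Theta,\ F^1}\mathbb E\|\tilde\theta_n-\theta\|\asymp n^{-1/(2m)} .$$

Part i) covers the Gaussian AR(1) gold standards simulated by Lacour and Vandekerkhove, including the case $F^1=F^0$. In the models of part ii), $F^1$ is still uniformly estimable at rate $n^{-1/2}$.

## 6 Concluding remarks

Under **Dep**, removing **LinInd** costs identifiability at two parameter values at most. Under **Mix** as well, the minimax rate for $F^1$ in an identifiable model lies between $n^{-1/2}$ and $n^{-1/6}$, and both ends are attained. We have not determined which intermediate rates occur. Our constants come from a compactness argument and are not explicit.

The main device of the proofs is to continue the moments of $Y^0$ from large lags to the formal lag zero. When a confounded pair has $\lambda\lambda'\neq0$, this continuation exists and reveals the sum and the product of the two poisoning means. This explains why the pair is unique. It also explains the exponent $1/6$. The sum and the product determine the squared difference of the two means, and they enter the law of $Z$ with one more factor $p-p'$. A distance $t$ between parameters is therefore visible at order $t^3$.

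## 7 Proofs

We use three standard facts.

- Two variables bounded by 1, measurable with respect to $\sigma$-fields whose mixing coefficient is $\alpha$, have covariance at most $4\alpha$ in absolute value (Rio, 2017).
- The mixing coefficient of a family of independent processes is at most the sum of their coefficients (Bradley, 2005, Section 5).
- If two sample laws have Kullback–Leibler divergence at most $1/2$, then under one of them any estimator has risk at least a quarter of the distance between the two targets (Le Cam's two-point bound with Pinsker's inequality; see Tsybakov, 2009, Chapter 2).

### 7.1 Proof of Theorem 1

Call a complex row vector *normalized* if its first entry is 1 and its other entries have modulus at most 1.

**Lemma 1.** *Let $A$ be a complex square matrix whose absolute column sums are at most 6. Let $\Gamma$ be diagonal, with first entry 1 and other entries of modulus at most $|\lambda|$. If $x$ is normalized, then $x(I+h(y)A)\Gamma=qx'$ with $x'$ normalized and $|q-1|\le1/2$.*

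*Proof.* The entries of $h(y)xA$ have modulus at most $\epsilon=(1-|\lambda|)/2$. Hence $|q-1|\le\epsilon$. The other entries of the product have modulus at most $|\lambda|(1+\epsilon)\le1-\epsilon$. ∎

By Lemma 1 the functions (4) are positive. Integrating out $y_i$ replaces the $i$-th factor by $\Lambda$. Since $e^T\Lambda=e^T$ and $\Lambda e=e$, they are the densities of a stationary process. Its marginal is $F^0$. The pair $(Y^0_0,Y^0_k)$ has density $1-\sigma\lambda^kh\otimes h$, so the process is not i.i.d.

Consider two blocks at distance $k$. The first contributes a row vector $c(1,x)$ with $|x|\le1$, and the second a column vector $(z_1,z_2)^T$. Lemma 1, started from $(1,\pm1)$, gives $|z_2|<z_1$. The blocks have densities $c$ and $z_1$, and their joint density is $c(z_1+\lambda^{k-1}xz_2)$. The $\psi$-mixing coefficient is therefore at most $|\lambda|^{k-1}$.

Now let $\sigma=pr$ and $dF^1=(1+ph)dF^0$. We claim that $Z$ has densities
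$$e^T\prod_{i=1}^n\big[(I+h(z_i)V)\Lambda^2\big]e,\qquad V=\begin{pmatrix}\sigma&1\\-\sigma^2&1-\sigma\end{pmatrix}.\tag{5}$$
This proves the theorem, since (5) is unchanged when $p$ and $r$ are exchanged.

Every bounded function is a constant plus a function centred under $F^1$. It thus suffices to compare the integrals of $\prod_{i\in S}f_i$ when $F^1f_i=0$ for all $i$. For such functions and any matrix $A$,
$$\int f_i\,(I+hA)\,dF^0=F^0(f_ih)\,(A-pI).$$
Moreover
$$W_\sigma-pI=\begin{pmatrix}1\\r\end{pmatrix}(-p,\ 1),\qquad V-pI=\begin{pmatrix}1\\r^2\end{pmatrix}(-p^2,\ 1).$$
Up to the common factor $\prod_iF^0(f_ih)$, the integral is therefore $-p\prod_g(r\lambda^g-p)$ under (4) and $-p^2\prod_g(r^2\lambda^{2g}-p^2)$ under (5). By (1), the second is $u_S$ times the first. On the other hand, $F^1f_i=0$ implies $\mathbb E\prod f_i(Z_i)=u_S\,\mathbb E\prod f_i(Y^0_i)$. The claim follows. ∎

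### 7.2 Proof of Theorem 2

We treat pairs and folds together. An *increment* $D$ is a nonzero multiple of a difference $g\mapsto g(\theta)-g(\theta')$ with $\theta\ne\theta'$, or a nonzero directional derivative at $\theta$. In the second case we put $\theta'=\theta$. We study the equations
$$DN_S(\cdot,\Delta)=0\quad\text{for all }S.\tag{6}$$

Let $c$ be $p/r$ or $r/p$, and suppose that $(\lambda,\lambda')\ne(0,0)$. Then
$$D(c\lambda^k)\ne0\ \text{ for infinitely many }k,\text{ and for all large }k\text{ if }Dp\neq0.\tag{7}$$
Indeed, $c\lambda^k=c'\lambda'^k$ holds for at most one $k$ if $p\neq p'$, and for no odd $k$ if $p=p'$ and $\lambda\ne\lambda'$. For a derivative, $D(c\lambda^k)=\lambda^k(Dc+kc\,D\lambda/\lambda)$ vanishes for at most one $k$.

**Lemma 2.** *Assume **Dep**. Let $\Delta$ be any real function on $\mathcal H$ such that (6) holds for test functions in $\mathcal H$.*

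*i) If $\lambda=\lambda'=0$, then $D\lambda\ne0$, so that $D$ is a derivative.*

*ii) If $\Delta=0$ or $Dp=0$, then $\lambda=\lambda'=0$.*

*Proof.* i) Otherwise $D$ acts along the line $\lambda=0$, and $Dp\ne0$. On this line $N_S=p^{|S|}M_S$. Thus $M_S=0$ for all nonempty $S$, which contradicts **Dep**.

ii) Suppose that $\Delta=0$. Then $N_S=u_SM_S$. Choose a nonempty $A$ with $M_A\ne0$, so that $Du_A=0$. Let $A_k$ be the union of two translates of $A$ separated by a gap $k$. By mixing, $M_{A_k}\ne0$ for large $k$. Since $u_{A_k}=u_A^2(1+\lambda^kr/p)$, we get $D(\lambda^kr/p)=0$ for large $k$.

Suppose now that $\Delta\ne0$ and $Dp=0$. By (3),
$$D(\lambda^k)\,\big(prC_k+(p/r)\Delta\otimes\Delta\big)=0 .$$
As $C_k\to0$, we again get $D(\lambda^kr/p)=0$ for large $k$. In both cases (7) concludes. ∎

The members of a confounded pair share $\Delta$, so they have $\theta\ne\theta'$. By Lemma 2, they satisfy $\Delta\ne0$ and $p\ne p'$. We call a confounded pair or a fold a *relation*, and we normalize its increment by $Dp=1$. There are three types.

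- **Type I:** a pair or a fold with $\lambda\lambda'\ne0$.
- **Type II:** a pair in which exactly one of $\lambda,\lambda'$ vanishes.
- **Type III:** a fold with $\lambda=0$ and $\ell=D\lambda\ne0$.

**Step 1: reduction to one test function.** By (3),
$$(Du_k)\,C_k=-(Dv_k)\,\Delta\otimes\Delta .\tag{8}$$
For types I and II, (7) shows that $C_k$ is a nonzero multiple of $\Delta\otimes\Delta$ for all large $k$. For type III this holds for $k=1$, while $C_k=0$ for $k\ge2$. Hence type III cannot coexist with the other types, and the measures $\Delta$ of all relations are proportional.

Fix a bounded $f$ with $\Delta f\ne0$, and evaluate all moments at $(f,\dots,f)$. A cdf $F^1$ occurring in a relation is determined by the number
$$w=F^1f-F^0f=\Delta f/r .$$
For a constant $c$, define
$$R_S^c=\mathbb E\prod_{i\in S}\big(U_i\eta_i+(1-U_i)w-c\big)=\sum_{B\subset S}N_B\,(\Delta f-c)^{|S\setminus B|}.\tag{9}$$
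Then $DR^c_S=0$, with $c$ and $\Delta$ held fixed. Putting $K_S(w)=\mathbb E\prod_{i\in S}(\eta_i-w)$, we also have
$$R^w_S=u_SK_S(w).\tag{10}$$

**Step 2: continuation to lag zero.** Let $\mathcal E$ be the ring of finite sums $k\mapsto\sum_jP_j(k)z_j^k$, where the $P_j$ are polynomials and the $z_j$ are nonzero reals. Such a sequence satisfies a linear recurrence that can be run backwards. If it vanishes for all large $k$, it therefore vanishes at $k=0$.

Suppose that $x_k=a_k/b_k$ for large $k$, where $a,b\in\mathcal E$, $b_0\neq0$ and $b_k\ne0$ for large $k$. Then $\operatorname{ev}(x)=a_0/b_0$ is well defined. Such sequences $x$ form a ring, on which $\operatorname{ev}$ is a homomorphism.

Let $\pi_{B,S}(p,\lambda)$ be the probability that $U=1$ on $B$ and $U=0$ on $S\setminus B$. This is a polynomial. At $\lambda=1$ it equals $p$ if $B=S$, $r$ if $B=\emptyset$, and 0 otherwise. For the dilated set $kS$,
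$$R^0_{kS}=\sum_{B\subset S}\pi_{B,S}(p,\lambda^k)\,w^{|S\setminus B|}M_{kB}.\tag{11}$$

Suppose that a type I relation exists, and apply its increment to (11). The coefficient of each $M_{kB}$ then belongs to $\mathcal E$. That of $M_{kS}$ equals $Dp=1$ at $k=0$ and tends to $D(p^{|S|})>0$ as $k\to\infty$. By induction on $m=|S|$, $\operatorname{ev}(M_{kS})$ exists and equals $-D(rw^m)$.

For a pair, $rw=r'w'=\Delta f$ and $w-w'=(p-p')ww'/\Delta f$. Computing $D(rw^m)$ gives $\operatorname{ev}(M_{kS})=L(y^m)$, where
$$L\phi=\frac{w\phi(w')-w'\phi(w)}{w-w'}\ \text{ for a pair},\qquad L\phi=\phi(w)-w\frac{d\phi}{dy}(w)\ \text{ for a fold}.$$
In both cases
$$L(y^2)=-ww',\qquad L(y^3)=-ww'(w+w').\tag{12}$$
The left-hand sides depend only on the gold standard. Hence all type I relations have the same $\{w,w'\}$. In particular, a type I fold, which has $w=w'$, excludes type I pairs.

**Step 3: types I and II do not coexist.** Let $L$ come from a type I relation. Suppose there is also a type II pair, with one member $(p,\lambda,w)$, $\lambda\ne0$, and the other having coordinates $(q,0)$, $q\ne p$. For the second member,
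$$R^0_{kS}=\sum_{B\subset S}q^{|B|}(rw)^{|S\setminus B|}M_{kB}.$$
Equating this with (11) and applying $\operatorname{ev}$ gives, for all polynomials $\phi$,
$$L(\phi\circ\psi)=pL\phi+r\phi(w),\qquad\psi(y)=qy+rw .$$
Since $q\ne p$, the point $w$ is not fixed by $\psi$. The points $\psi^j(w)$, $j\in\mathbb Z$, are thus distinct.

Values and derivatives at distinct points are linearly independent functionals on polynomials. The coefficient $c_j$ of $\phi(\psi^j(w))$ in $L\phi$ therefore satisfies $c_{j-1}=pc_j+r\mathbf 1\{j=0\}$. Only finitely many $c_j$ are nonzero, so $c_j=0$ for $j\ge0$. But then $c_{-j}=rp^{j-1}\neq0$ for all $j\ge1$, a contradiction.

**Step 4: there is at most one type I pair.** Order the pair so that $p<p'$, and hence $|w|<|w'|$. Put
$$x_k=\frac{pr\lambda^k}{p'^2-p^2},\qquad x'_k=\frac{p'r'\lambda'^k}{p'^2-p^2}.$$
Equation (8) reads $C_k(1-x_k+x'_k)=w^2x_k-w'^2x_k'$.

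A second such pair, marked with tildes, has the same $w$ and $w'$ by Step 2. Eliminating $C_k$ gives
$$w^2x+w'^2\tilde x'+(w'^2-w^2)\,x'\tilde x=w^2\tilde x+w'^2x'+(w'^2-w^2)\,x\tilde x' .$$
Each side is a sum of geometric sequences with positive coefficients, so the same ratios occur on both sides. The ratio $\lambda'\tilde\lambda$ has smaller modulus than $\lambda'$ and $\tilde\lambda$. It must therefore equal $\lambda\tilde\lambda'$, and it differs from the four other ratios.

It follows that $x'\tilde x=x\tilde x'$ and $w^2x-w'^2x'=w^2\tilde x-w'^2\tilde x'$. The last quantity is nonzero for large $k$, because $C_k$ is. Thus $(x,x')=(\tilde x,\tilde x')$. This determines $\lambda$, $\lambda'$ and $pr/(p'r')$. As $r/r'=w'/w$ is known, so is $p/p'$. Finally, the two ratios $p/p'<1<r/r'$ determine $p$ and $p'$.

**Step 5: there is at most one type II pair.** Keep the notation $(p,\lambda,w)$ and $q$ of Step 3, and write $K_S=K_S(w)$. Equating the values of $R_S^{(r+q)w}$ for the two members gives
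$$q^{|S|}K_S=\sum_{B\subset S}c^{|S\setminus B|}u_BK_B,\qquad c=(p-q)w .\tag{13}$$
Put
$$u(x)=p(p+rx),\qquad x_*=\frac{q^2-p^2}{pr},\qquad K(x)=\frac{(q^2-p^2)w^2}{q^2-u(x)}=\frac{w^2x_*}{x_*-x}.$$
For $S=\{0,k\}$ and large $k$, (13) gives $C_k+w^2=K(\lambda^k)$, that is,
$$1/C_k=w^{-2}(x_*\lambda^{-k}-1).\tag{14}$$
The gold standard thus determines $\lambda$, $w^2$ and $x_*$, and hence the function $K$.

For $S=\{0,i,i+j\}$ with $i,j$ large, (13) gives $K_S=T(\lambda^i,\lambda^j)$, where
$$T(x,y)=c\,\frac{c^2-3cpw+(uK)(x)+(uK)(y)+(uK)(xy)}{q^3-u(x)u(y)/p}.$$
So $M_S$ is the value at $(\lambda^i,\lambda^j)$ of the rational function
$$T(x,y)+w\{K(x)+K(y)+K(xy)-2w^2\},$$
which is therefore determined by the gold standard. For generic $y$, its limit as $x\to\infty$ is $w\{K(y)-2w^2\}$. This determines $w$, and then $T$. Finally,
$$\lim_{x\to\infty}xT(x,y)=-\frac cr\Big\{\frac{q(p-q)w^2}{u(y)}+K(y)\Big\}$$
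has exactly two poles, $x_*$ and $-p/r$. So $p$ is determined, and $q$ follows from $x_*$.

**Step 6: type III folds.** The factor in (2) can be written $p\eta_i+(U_i-p)(\eta_i-w)$. For nonempty $B$, the moment $\mathbb E\prod_{i\in B}(U_i-p)$ equals $pr\lambda$ if $B$ consists of two adjacent points, and is $O(\lambda^2)$ otherwise. With $\gamma=r\ell\ne0$, equation (6) for $S=\{0,1\}$ and $S=\{0,1,2\}$ thus gives
$$(2+\gamma)C_1+\gamma w^2=0,\qquad(3+2\gamma)M=2\gamma wC_1,$$
where $M=M_{\{0,1,2\}}$ and we used $C_2=0$. Eliminating $w$,
$$(3+2\gamma)^2M^2+4\gamma(2+\gamma)C_1^3=0 .$$
This polynomial in $\gamma$ has degree at most two, and it does not vanish at $-3/2$ because $C_1\ne0$. It has at most two roots, and each nonzero root determines $w$.

Steps 1 to 6 show that there is at most one confounded pair and that $|\mathcal X|\le2$.

**Step 7: Gaussian and Markov gold standards.** If a relation exists, some $C_k$ has rank one by Step 1. For a Gaussian process with correlations $\rho_k$, the form $C_k$ is diagonal in the Hermite basis, with entries $\rho_k^j$, $j\ge1$. Its rank is zero or infinite, so there is no relation.

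Let $Y^0$ be Markov, and let $Q$ be its transition operator on the centred functions of $L^2(F^0)$. If a relation exists, then by Step 1 the density $f=d\Delta/dF^0$ exists and is bounded, and some $Q^k$ is a nonzero multiple of the projection onto $f$. Since $Q$ commutes with $Q^k$, we have $Qf=\rho f$ with $\rho\ne0$. For this test function, $C_k=\rho^kF^0(f^2)$ for all $k$.

This contradicts $C_2=0$ in type III and (14) in type II. In type I it contradicts $\operatorname{ev}(C_k)=-ww'<0$. ∎

### 7.3 Inverse inequalities

We assume **Dep** and consider sequences of parameters $\vartheta,\vartheta'$ with $\theta,\theta'\in\Theta$. We omit the sequence index and write $d=\mathbf d(\vartheta,\vartheta')$.

We have $\|\Delta-\Delta'\|_\infty\le d$. For test functions in $\mathcal H$, each centred moment of $Z$ is a polynomial in values, or limits of values, of finitely many $G_j$. Hence, for fixed $S$ and $f\in\mathcal H^S$,
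$$N_S(\theta,\Delta)(f)-N_S(\theta',\Delta)(f)=O(d).\tag{15}$$
The bound is uniform when the last function of $f$ ranges over all indicators of half-lines $(-\infty,x]$.

Suppose that $d=o(\|\theta-\theta'\|)$. Along a subsequence, $\theta\to\theta_0$, $\theta'\to\theta_0'$, the direction of $\theta-\theta'$ converges, and $\Delta f\to\Delta_0f$ for all $f\in\mathcal H$. Then
$$Dg=\lim\frac{g(\theta)-g(\theta')}{\|\theta-\theta'\|}$$
is an increment. By (15), $(D,\Delta_0)$ satisfies (6) on $\mathcal H$.

**Lemma 3.** *Along such a subsequence, one of the following holds.*

*(A) $\Delta_0\neq0$ and $Dp\ne0$. The limit is a relation, and $F^1$ converges uniformly to an element of $\mathcal X$.*

*(B) $\Delta_0\ne0$, $\lambda_0=0$, and $D$ is a multiple of $\partial_\lambda$. Moreover $C_1=-r_0^{-2}\Delta_0\otimes\Delta_0$.*

*(C) $\|\Delta\|_\infty\to0$, $\lambda_0=0$, and $D$ is a derivative with $D\lambda\ne0$. Moreover there is $\kappa<1$ such that $\nu(S)=\kappa|S|$ whenever $M_S\ne0$.*

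*Proof.* Let $\Delta_0f\ne0$ and $Dp\ne0$. By (7) and Lemma 2 i), $Dv_k\ne0$ for some $k$. By (8), $\Delta_0$ is a multiple of $C_k(\cdot,f)$. It is thus a signed measure of mass zero, absolutely continuous with respect to $F^0$.

The limit $F^0+\Delta_0/r_0$ of $F^1$ is then a cdf whose atoms are atoms of $F^0$. Convergence on $\mathcal H$ to such a cdf is uniform, by the monotonicity argument of the Glivenko–Cantelli theorem. The same applies to $\vartheta'$, which gives (A).

In the remaining cases, Lemma 2 shows that $D$ is a derivative at $\lambda_0=0$ with $D\lambda\neq0$. If $\Delta_0\ne0$, then (8) with $k=1$ gives (B).

If $\Delta_0=0$, then $F^1\to F^0$ uniformly as above. For nonempty $S$ with $M_S\neq0$,
$$0=Du_S=p_0^{|S|-1}\big(|S|\,Dp+r_0\,\nu(S)\,D\lambda\big).$$
Since $\nu(S)<|S|$, this gives (C). ∎

**Proposition 1.** *Assume **Dep** and let $\theta,\theta'\in\Theta$.*

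*a) If $F^1\in\mathcal F_\varepsilon$, then $\|F^1-F^{1\prime}\|_\infty\le C\,\mathbf d(\vartheta,\vartheta')$.*

*b) If there is no confounded pair, then $\|F^1-F^{1\prime}\|^3_\infty\le C\,\mathbf d(\vartheta,\vartheta')$.*

*Proof.* Since $F^1=F^0+\Delta/r$,
$$\|F^1-F^{1\prime}\|_\infty\le C\big(d+\|\Delta\|_\infty|p-p'|\big).$$
If a) or b) fails, there is therefore a sequence with
$$d=o\big(\|\Delta\|_\infty|p-p'|\big).\tag{16}$$
If b) fails, we may also require $d=o(|p-p'|^3)$. We rule out each case of Lemma 3.

**Case (A).** This is impossible in a), because $F^1\in\mathcal F_\varepsilon$. In b), the limit must be a fold, and it suffices to prove $|p-p'|^3=O(d)$. Fix $f\in\mathcal H$ with $\Delta_0f\ne0$. Put $w=\Delta f/r$ and $w'=\Delta f/r'$. Both tend to $w_0\ne0$, and $|w-w'|\asymp|p-p'|$.

Suppose that the fold has type III. Then $C_2=C_3=0$, so (3) and (15) give $v_k-v_k'=O(d)$ for $k=2,3$. Now
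$$(v_3-v_3')-\lambda'(v_2-v_2')=\frac pr\lambda^2(\lambda-\lambda').$$
Together with the symmetric identity, this gives $(\lambda^2+\lambda'^2)|\lambda-\lambda'|=O(d)$. Hence $|\lambda-\lambda'|^3=O(d)$. As $\ell\ne0$, we have $|p-p'|\asymp|\lambda-\lambda'|$, and the claim follows.

Suppose that the fold has type I. Let $S=\{0,\dots,m-1\}$ with $m=2$ or 3. By Step 2, we can write $M_{kB}=a^B_k/b_k$ for $k\ge k_0$ and all $B\subset S$, with fixed $a^B,b\in\mathcal E$ and $b_0\ne0$. For $k\geq0$ put
$$y_k=\sum_{B\subset S}a^B_k\Big[\pi_{B,S}(p,\lambda^k)\,w^{|S\setminus B|}-\pi_{B,S}(p',\lambda'^k)\,w'^{|S\setminus B|}\Big].$$
By (9), (11) and (15), $y_k=O(d)$ for each fixed $k\ge k_0$.

The sequence $(y_k)$ satisfies a monic linear recurrence of fixed order. Its characteristic roots are $z\lambda^j$ and $z\lambda'^j$, where $0\le j\le2$ and $z$ runs through a fixed finite list of nonzero numbers. Since $\lambda_0\ne0$, these roots stay bounded and bounded away from zero. Running the recurrence backwards gives $y_0=O(d)$.

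Now $y_0=b_0\{(p-p')L(y^m)+rw^m-r'w'^m\}$, where $L$ is the functional of the fold. By (12), the cases $m=2$ and $m=3$ give
$$(p-p')(ww'-w_0^2)=O(d),\qquad(p-p')\big(ww'(w+w')-2w_0^3\big)=O(d).$$
With $\rho=d/|p-p'|$, we get $ww'=w_0^2+O(\rho)$ and $w+w'=2w_0+O(\rho)$. Hence
$$(w-w')^2=(w+w')^2-4ww'=O(\rho),$$
which means that $|p-p'|^3=O(d)$.

**Case (B).** Choose $f,w,w'$ as in case (A), and put $\epsilon=w'-w$. By (16), $d=o(|\epsilon|)$. Differentiating (10) in $\lambda$ at the limit point gives
$$\nu(S)K_S(w_0)=0\quad\text{for all }S.\tag{17}$$

By (9) and (15), the moments $R_S^c$ with $c=w$, computed at $(\theta,\Delta)$ and $(\theta',\Delta)$, differ by $O(d)$. The first is $u_SK_S(w)$. The second is
$$\mathbb E\prod_{i\in S}\big(U_i'(\eta_i-w)+(1-U'_i)\epsilon\big).$$
Expanding in $\epsilon$, we obtain
$$(u_S-u'_S)K_S(w)=\epsilon\big\{p_0^{|S|-1}r_0J_S+o(1)\big\},\qquad J_S=\sum_{i\in S}K_{S\setminus\{i\}}(w_0).$$
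Since $p-p'=o(|\lambda-\lambda'|)$,
$$u_S-u_S'=(\lambda-\lambda')\big\{p_0^{|S|-1}r_0\,\nu(S)+o(1)\big\}.$$
If $K_S(w_0)=0$, then $K_S(w)=(w_0-w)(J_S+o(1))$. For every such $S$ we conclude that
$$\tau\,\{\nu(S)J_S+o(1)\}=J_S+o(1),\qquad\tau=(\lambda-\lambda')(w_0-w)/\epsilon .\tag{18}$$

By (17), equation (18) applies to $\{0,1\}$ and $\{0,1,2\}$. For $S=\{0,1\}$ we have $J_S=-2w_0\ne0$, so $\tau\to1$. For $S=\{0,1,2\}$ we have $\nu(S)=2$, so $J_S=0$. By (17), this says that $K_{\{0,2\}}(w_0)=0$.

Equation (18) now applies to $S=\{0,2\}$, for which $\nu(S)=0$. It gives $0=J_S=-2w_0$, a contradiction.

**Case (C).** Write $\|M_S\|$ for the supremum of $|M_S|$ over $\mathcal H^S$. It is also the supremum over indicators of arbitrary half-lines.

Let $m\ge2$ be the smallest size of a nonempty set $A$ with $M_A\ne0$. Among such sets of size $m$, choose one whose last run of consecutive integers is as long as possible. Write this run as $I=\{b',\dots,b\}$, and put $A'=A\setminus I$.

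If $A'\ne\emptyset$, then $M_{A'}=0$, so mixing gives $\|M_{A'\cup(I+j)}\|\to0$ as $j\to\infty$. After moving $I$ to the right if necessary, we may then assume that
$$\|M_{A'\cup(I+1)}\|<\|M_A\|.\tag{19}$$

Let $S=A\cup\{b+1\}$. Since $\nu(S)=\kappa m+1\ne\kappa(m+1)$, we have $M_S=0$. Suppose that $M_{S\setminus\{i\}}\ne0$. By the choice of $A$, the point $i$ belongs to the last run of $S$. Also $\nu(S\setminus\{i\})=\nu(S)-1$, so $i$ has exactly one neighbour in $S$. Hence $i\in\{b',b+1\}$.

Expand (2). Apart from a multiple of $\Delta^{\otimes S}$, only the terms $M_{S\setminus\{i\}}\otimes\Delta$ with these two values of $i$ remain. By (1), each has coefficient
$$\frac{pu_{S\setminus\{i\}}-u_S}{r}=-p^m\lambda+O(\lambda^2).$$
Since $D\lambda\ne0$, (15) and (16) yield
$$M_A(f)\,\Delta g+\Delta f_{b'}\;M_{A'\cup(I+1)}\big((f_i)_{i\ne b'},g\big)=o(\|\Delta\|_\infty).\tag{20}$$
This holds for each $f\in\mathcal H^A$, uniformly over indicators $g$ of half-lines.

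If $A'\ne\emptyset$, use (19) to choose $f$ with $|M_A(f)|>\|M_{A'\cup(I+1)}\|$. Taking the supremum over $g$ contradicts (20).

If $A'=\emptyset$, pass to a subsequence along which $\Delta f/\|\Delta\|_\infty\to\Gamma f$ for all $f\in\mathcal H$. By stationarity, (20) becomes
$$M_A(f_1,\dots,f_m)\,\Gamma g=-\Gamma f_1\;M_A(f_2,\dots,f_m,g).$$
Suppose that $\Gamma g\ne0$ for some $g\in\mathcal H$. Taking all $f_i=g$ gives $M_A(g,\dots,g)=0$. Applying the identity $m$ times then gives $M_A=0$, which is false.

So $\Gamma=0$, and the second term in (20) is $o(\|\Delta\|_\infty)$. Choosing $f$ with $M_A(f)\ne0$ and taking the supremum over $g$ again contradicts (20). ∎

### 7.4 Proof of Theorem 3

We need an empirical process bound that is uniform in the parameter. We include the classical chaining argument.

**Lemma 4.** *Let $(T_i)$ be stationary with values in $(-\infty,+\infty]$ and mixing coefficients $\alpha(k)\le C_0(k+1)^{-a}$, where $a>3$. Then*
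$$\mathbb E\sup_x\Big|\sum_{i=1}^n\big(\mathbf 1\{T_i\le x\}-\mathbb P(T_i\le x)\big)\Big|\le C(C_0,a)\sqrt n .$$

*Proof.* A randomized quantile transform does not increase the mixing coefficients, so we may take $T_i$ uniform on $[0,1]$. Let $\xi_i$ be the centred indicator that $T_i$ lies in a given interval of length $\pi$.

If $i\le j\le k\le l$ has largest gap $g$, splitting at this gap gives
$$|\mathbb E\xi_i\xi_j\xi_k\xi_l|\le4\alpha(g)+|\mathbb E\xi_i\xi_j|\,|\mathbb E\xi_k\xi_l| .$$
Therefore
$$\mathbb E\Big(\sum_{i\le n}\xi_i\Big)^4\le Cn\sum_g(g+1)^2\alpha(g)+Cn^2\Big(\sum_g\min(\pi,\alpha(g))\Big)^2\le C(n+n^2\pi^{4/3}).$$
The expected maximum of $|\sum_i\xi_i|$ over the $2^j$ dyadic intervals of length $2^{-j}$ is thus at most $C(2^{j/4}n^{1/4}+2^{-j/12}\sqrt n)$. We sum over $j\le J$, where $\sqrt n\le2^J<2\sqrt n$. By monotonicity, replacing $x$ by a multiple of $2^{-J}$ costs at most $n2^{-J}\le\sqrt n$. ∎

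The mixing coefficients of $Z$ are at most those of $Y^0$ plus $(1-2\delta)^k$, uniformly in the parameter. Fix a word $(f_1,\dots,f_{k_j})$. Put $T_i=Z_{i+k_j}$ if $f_1(Z_i)\cdots f_{k_j}(Z_{i+k_j-1})=1$, and $T_i=+\infty$ otherwise. Applying Lemma 4 to each residue class of $i$ modulo $k_j+1$ gives
$$\mathbb E\|\hat G_{n,j}-G_j^\vartheta\|_\infty\le C(k_j+1)n^{-1/2}.$$
This bound is trivial when $k_j\geq n/2$. Hence $e_n=\sum_j2^{-j}\|\hat G_{n,j}-G_j^\vartheta\|_\infty$ satisfies $\mathbb Ee_n\le Cn^{-1/2}$.

At the true $\theta$ we have $\|\hat F^1_{n,\theta}-F^1\|_\infty\le e_n/\delta$. Moreover $G_j^\vartheta$ is $(k_j+1)$-Lipschitz in $F^1$. Thus $\mathbf s_n(\hat\theta_n)\le\mathbf s_n(\theta)\le Ce_n$, and the triangle inequality gives
$$\sup_{\theta\in\Theta,\ F^1}\mathbb E\,\mathbf d\big(\vartheta,(\hat\theta_n,\hat F^1_n)\big)\le Cn^{-1/2}.\tag{21}$$
Proposition 1 and Jensen's inequality complete the proof. ∎

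### 7.5 Proof of Theorem 4

Fix $\lambda$ as in (4). Let $P_{p,\sigma}$ be the law of $Z$ when the gold standard is (4), the selection chain has coordinates $(p,\lambda)$, and $dF^1=(1+ph)dF^0$. For small $t$, Theorem 1 states that
$$P_{1/2+t,\,1/4-t^2}=P_{1/2-t,\,1/4-t^2}.\tag{22}$$

Both sides have $d\Delta=(1/4-t^2)h\,dF^0$. Divide the difference of their moments by $2t$ and let $t\to0$. This shows that the gold standard with $\sigma=1/4$ has a type I fold at $p=1/2$, with $\ell=0$. By Steps 2 and 3 of Section 7.2, it has no confounded pair. Theorem 3 ii) gives the upper bound.

For the lower bound, let $J_1=\begin{pmatrix}p&1\\pr&r\end{pmatrix}$ and $J_0=I-J_1$. Then
$$\mathbb P(U_1=x_1,\dots,U_n=x_n)=e^T\prod_{i=1}^n[J_{x_i}\Lambda]\,e .$$
Indeed $J_1=(1,r)^T(p,1)$, so the right-hand side reproduces all the probabilities (1). It follows that $P_{p,\sigma}$ has densities
$$e^T\prod_{i=1}^n\big[(I+h(z_i)A)(\Lambda\otimes\Lambda)\big]e,\qquad A=J_1\otimes W_\sigma+p\,J_0\otimes I .$$

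For complex $p,\sigma$ with $|p-1/2|<1/2$ and $|\sigma|<1$, the absolute column sums of $A$ are at most 6. Let $q_i(p,\sigma)$ be the ratio of the densities of orders $i$ and $i-1$. By Lemma 1, it is holomorphic on this domain and satisfies $|q_i-1|\le1/2$. Cauchy's inequalities bound $\partial_p\partial_\sigma q_i$ near $(1/2,1/4)$, uniformly in $i$ and in the observations.

By (22), almost everywhere,
$$q_i(\tfrac12+t,\tfrac14)-q_i(\tfrac12-t,\tfrac14)=\int_{1/4-t^2}^{1/4}\int_{1/2-t}^{1/2+t}\partial_p\partial_\sigma q_i\,dp\,d\sigma=O(t^3).$$
For real parameters, the $q_i$ are conditional densities bounded below by $1/2$. Bounding each conditional divergence by the $\chi^2$-divergence, the chain rule shows that the $n$-sample laws under $P_{1/2\pm t,\,1/4}$ have divergence $O(nt^6)$.

The two poisoning cdfs are at distance $2t\sup_x|\int_{(-\infty,x]}h\,dF^0|$, a positive multiple of $t$. Both transitions belong to $\Theta$ for small $t$. We conclude by taking $t=cn^{-1/6}$ with $c$ small. ∎

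### 7.6 Proof of Theorem 5

i) By (21), it suffices to prove $\|\theta-\theta'\|\le C\,\mathbf d(\vartheta,\vartheta')$ when $\vartheta$ is in the stated set. If this fails, Lemma 3 applies. The condition $F^1\in\mathcal F_\varepsilon$ excludes (A), and $|\lambda|\ge\varepsilon$ excludes (B) and (C).

In the Gaussian case, (A) is excluded because $\mathcal X$ is empty, and (B) because $C_1$ has infinite rank. Case (C) is excluded because $C_1$ and $C_2$ are both nonzero, which would force $\kappa=1/2$ and $\kappa=0$.

ii) Let $(\zeta_i)$ be i.i.d. fair bits, and let $(V_i)$ be an independent i.i.d. sequence, uniform on $(0,1)$. Put
$$\chi_i=\zeta_i\prod_{j=1}^{m-1}(1-\zeta_{i+j}),\qquad Y^0_i=\chi_i+V_i .$$
Two ones of $\chi$ are at distance at least $m$. For $f=\mathbf 1_{(-\infty,1]}$, we thus have $C_k(f,f)=-4^{-m}$ when $1\le k<m$. Moreover $C_k=0$ when $k\ge m$. By Step 1 of Section 7.2, there is no relation, so $\mathcal X$ is empty.

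*Upper bound.* By (21), it suffices to prove $\|\theta-\theta'\|^m\le C\,\mathbf d(\vartheta,\vartheta')$. Suppose that $d=o(\|\theta-\theta'\|^m)$ along a sequence. Cases (A) and (C) of Lemma 3 are excluded as in the Gaussian case.

In case (B) we have $\Delta_0\ne0$, so Proposition 1 a) gives $p-p'=O(d)$. With $w=\Delta f/r$, equations (3) and (15) then give
$$(\lambda-\lambda')(w^2-4^{-m})=O(d),\qquad(\lambda^m-\lambda'^m)\,w^2=O(d).$$
One of $|w^2-4^{-m}|$ and $w^2$ is at least $4^{-m}/2$. Since $m$ is odd, $|\lambda^m-\lambda'^m|\ge2^{1-m}|\lambda-\lambda'|^m$. Hence $\|\theta-\theta'\|^m=O(d)$, a contradiction.

*Lower bound.* Take $p=1/2$ and $F^1$ uniform on $(0,1)$. Then $Z$ has the law of $(\chi_iU_i+V_i)$. Reveal $\chi$, and the values of $U$ at the ones of $\chi$. Given $\chi$, these values form a Markov chain with uniform marginals and jump probabilities $(1-\lambda^g)/2$, where each gap $g$ is at least $m$.

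The divergence of the $n$-sample law from the one at $\lambda=0$ is therefore at most $n\lambda^{2m}$. The two transitions are at distance $|\lambda|/\sqrt2$. We conclude by taking $\lambda=cn^{-1/(2m)}$ with $c$ small. ∎
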